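# The Storage-Retrieval Tradeoff of Linear PIR Codes Depends on the Field Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Zhou and Tian gave a binary private information retrieval (PIR) code for two servers and $K$ messages that achieves capacity while storing $K-\frac12$ messages per server on average. We ask whether the binary arithmetic in this code is essential, and show that among linear codes it is. With two servers, the minimum average storage of a capacity-achieving linear code is exactly $K-\frac12$ over every finite field of characteristic two, and exactly $K-K2^{-K}$ over every finite field of odd characteristic. In odd characteristic we also determine the whole two-server linear tradeoff, up to a storage error that vanishes as $K$ grows. For $N$ servers and characteristic $p$, we consider capacity-achieving linear codes in which $K$ is large compared with $N$ and with the cube of the message length. Such codes can avoid full replication if and only if $p\le N$, and their largest total saving is $\log_pN+O(1)$ messages.

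## I. Introduction

In a PIR system [2], a user retrieves one of $K$ messages from $N$ servers without revealing its index to any single server. Let $\alpha$ and $\beta$ be the average storage and download per server, measured in messages. Sun and Jafar [3] showed that the smallest download is
$$\beta_0=N^{-1}+\dots+N^{-K},$$
and Tian, Sun and Chen [4] attained it with messages of $N-1$ symbols. Both codes work over every field and use full replication, $\alpha=K$.

Smaller storage has been studied for MDS-coded messages [5], uncoded segments [6], a combination of the two [7], and jointly coded messages [8], [9]. Without structural restrictions, the bounds of Tian [10] and of Guo, Zhou and Tian [1] give $\alpha\ge K-1+N^{-K}$ when $\beta=\beta_0$. For $N=K=2$, linear codes need $\alpha\ge\frac32$ at this point [11], and more generally $\alpha+6\beta\ge6$ [12]. Nonlinear codes can do better in that case [11], [12].

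Our starting point is Construction-A of [1], which achieves $(K-\frac12,\beta_0)$ with two servers. With three messages, its second server must be able to return $a\oplus b$, $a\oplus c$ and $b\oplus c$, and two stored bits suffice. In odd characteristic the three sums are independent. This leaves open whether another linear code, perhaps with longer messages, achieves the same saving there. We prove three results.

1. **Two servers at capacity.** The minimum linear storage is $K-\frac12$ in characteristic two and $K-K2^{-K}$ otherwise. Thus Construction-A is optimal among linear codes, and for $K\ge3$ no linear code in odd characteristic matches it.
2. **Two servers below capacity.** In odd characteristic, space-sharing between two simple codes is optimal among linear codes for $\beta_0\le\beta\le1$, up to $o(1)$ in storage as $K\to\infty$. Characteristic two needs at most half as much storage in excess of $K-1$.
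3. **Any number of servers.** For capacity-achieving linear codes with short messages, storage can be saved exactly when the characteristic is at most $N$.

Dependence on the characteristic is familiar in network coding, where Dougherty, Freiling and Zeger [13] obtained it from networks built on the Fano and non-Fano matroids. Our two-server converse rests on the same non-Fano identity. Here the configuration is forced by privacy and download efficiency alone. To our knowledge, such a dependence has not been observed in the storage-retrieval tradeoff.

Section II defines the model and Section III states the results. Section IV gives the codes, Section V gives the lower bounds, and Section VI concludes. The two longer converse proofs are in the appendices.

## II. Problem Formulation

We use the single-round, zero-error model of [1], restricted to linear codes. Throughout, $N,K\ge2$ and $\mathbb F$ is a finite field of characteristic $p$. Write $[K]=\{1,\dots,K\}$, and write $X+k$ and $X-k$ for adding and removing an element.

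Each message has $L$ symbols. Let $V_j$ be the $L$-dimensional space of linear forms in message $j$, and let $V=\bigoplus_jV_j$. Server $n$ stores the values of the forms in a subspace $S_n\subseteq V$. A query to it is a subspace $A_n\subseteq S_n$, and the answer consists of the values of a basis of $A_n$.

For each request $k$, a code specifies a joint distribution of $(A_1,\dots,A_N)$, independent of the messages. It must satisfy two conditions.

- *Correctness:* $V_k\subseteq\Sigma:=A_1+\dots+A_N$ with probability one.
- *Privacy:* the distribution of each $A_n$ does not depend on $k$.

The costs are
$$\alpha=\frac1{NL}\sum_n\dim S_n,\qquad \beta=\frac1{NL}\sum_n\mathbb E\dim A_n .$$
Any code whose stored contents, and whose answers to each fixed query, are linear takes this form once redundant symbols are removed. A code is *capacity-achieving* if $\beta=\beta_0$. Let $\alpha_{\mathbb F}(\beta)$ be the infimum of the storage costs of linear codes over $\mathbb F$, of any length $L$, whose download cost is at most $\beta$.

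For $X\subseteq[K]$, let $V_X=\bigoplus_{j\in X}V_j$ and let $\pi_X$ be the projection onto $V_X$. For a subspace $P$, put $P[X]=P\cap V_X$. In this notation $j$ abbreviates $\{j\}$, and $-j$ abbreviates $[K]-j$. The expression $\pi_JP[X]$ means $\pi_J(P[X])$.

## III. Three Main Results

**Theorem 1.** *Let $N=2$, and put*
$$\alpha^*=\begin{cases}K-\frac12,&p=2,\\ K-K2^{-K},&p\text{ odd}.\end{cases}$$
*There is a capacity-achieving linear code over $\mathbb F$ with storage cost $\alpha^*$. Conversely, every linear code over $\mathbb F$ satisfies*
$$\alpha+c_K(\beta-\beta_0)\ge\alpha^*,$$
*where $c_K$ depends only on $K$.*

The two values agree for $K=2$, where the result is known [11], [12]. For $K=3$ they are $\frac52$ and $\frac{21}8$. Their difference tends to $\frac12$ as $K$ grows.

**Remark 1.** Long messages over any alphabet can be re-encoded into bits at negligible cost. Hence, for every $K\ge3$, linear codes over a field of odd characteristic are strictly inferior to nonlinear codes over the same alphabet.

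The next result concerns the interval $\beta_0\le\beta\le1$. The rest of the two-server curve is the line $\alpha+\beta=K$ (see Section IV-C).

**Theorem 2.** *Let $N=2$ and $0\le x\le1$. If $p$ is odd, then as $K\to\infty$,*
$$\alpha_{\mathbb F}(1-x2^{-K})=K-1+x+o(1),$$
*uniformly in $x$ and $\mathbb F$. If $p=2$, then $\alpha_{\mathbb F}(1-x2^{-K})\le K-1+x/2$ for every $K$.*

**Theorem 3.** *Let $r=\lfloor\log_pN\rfloor$.*

*(i) For every $K$ there is a capacity-achieving linear code over $\mathbb F$ with $L=N-1$, in which one server stores $K-\frac r{N-1}$ messages and $\alpha\le K-\frac{r-3}{N-1}$.*

*(ii) There is a constant $C_N$, depending only on $N$, with the following property. In every capacity-achieving linear code with $K\ge C_NL^3$, each server stores at least $K-\frac r{N-1}$ messages.*

Thus, once $K\ge C_N(N-1)^3$, the best total saving $N(K-\alpha)$ among the codes in (ii) is $\log_pN+O(1)$. It is zero if and only if $p>N$.

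## IV. Code Constructions

We continue the naming of [1], which introduced Constructions A and B. Both codes below use the following fact.

**Lemma 1.** *Let $\rho,\rho':U\to E$ be surjective linear maps of finite-dimensional spaces. Let $(u_i)$ and $(u_i')$ be linearly independent families with $\rho u_i=\rho'u_i'$. Then some automorphism $\gamma$ of $U$ satisfies $\gamma u_i=u_i'$ and $\rho'\gamma=\rho$.*

*Proof.* The map $u_i\mapsto u_i'$ carries $\operatorname{span}(u_i)\cap\ker\rho$ onto $\operatorname{span}(u_i')\cap\ker\rho'$. Extend this restriction to an isomorphism of the two kernels. Then match preimages of a basis of a complement of $\operatorname{span}(\rho u_i)$ in $E$. ∎

### A. Construction-C: Two Servers, Odd Characteristic

As in [3], the answers are sums of message symbols, hidden by a random change of basis. The change of basis must now preserve the storage of server 2.

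**Example.** For $K=3$ we take $L=4$. Server 1 stores 12 symbols and returns three single-message symbols and one three-message sum. Server 2 stores 9 symbols and returns three two-message sums. Hence $(\alpha,\beta)=(\frac{21}8,\frac78)$.

In general, let $L=2^{K-1}$, and give $V_j$ a basis $v_j(X)$ indexed by the subsets $X\subseteq[K]$ of even size. For pairs we use ordered indices, with $v_l(ji)=-v_l(ij)$.

**Storage.** Let $\epsilon_1,\dots,\epsilon_K$ be the standard basis of $\mathbb F^K$. Define $\rho:V\to\mathbb F^K$ by
$$\rho v_j(\emptyset)=2\epsilon_j,\qquad \rho v_i(ij)=\epsilon_i+\epsilon_j,\qquad \rho v_l(ij)=\epsilon_i-\epsilon_j\quad(l\ne i,j),$$
and $\rho v_j(X)=0$ for $|X|\ge4$. Since $p$ is odd, $\rho$ is surjective on each $V_j$. Take $S_1=V$ and $S_2=\ker\rho$. Then $\alpha=K-K/(2L)=K-K2^{-K}$.

**Retrieval.** For nonempty even $X$, put $b_X=\sum_{j\in X}v_j(X)$. These $L-1$ vectors lie in $S_2$; let $B$ be their span.

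For request $k$, let $A^{(k)}$ be spanned by the following vectors $a_Y$, one for each set $Y$ of odd size. Here $i,j,l$ are distinct and different from $k$, and one ordering is chosen for each set.
$$\begin{aligned}
a_k&=v_k(\emptyset),\\
a_i&=b_{ik}-v_k(ik)=v_i(ik),\\
a_{ijk}&=b_{ij}+v_k(ij)-a_i+a_j,\\
a_{ijl}&=b_{ijlk}-v_k(ijlk)+b_{ij}+b_{jl}+b_{li}.
\end{aligned}$$
For $|Y|\ge5$, put $a_Y=b_{Y-k}+v_k(Y-k)$ if $k\in Y$, and $a_Y=b_{Y+k}-v_k(Y+k)$ otherwise. These formulas show that every $v_k(X)$ lies in $A^{(k)}+B$.

Let $\Gamma$ be the group of automorphisms of $V$ that preserve $S_2$ and each $V_j$. The user draws $\gamma\in\Gamma$ uniformly and sends $A_1=\gamma A^{(k)}$ and $A_2=\gamma B$. This is correct, and $\beta=(2L-1)/(2L)=\beta_0$. The distribution of $A_2$ does not depend on $k$.

For privacy at server 1, it suffices to show that all the $A^{(k)}$ lie in one $\Gamma$-orbit. Put $z_j=\epsilon_j+\epsilon_k$ for $j\in[K]$. These vectors form a basis of $\mathbb F^K$, because $p$ is odd. The vectors $a_Y$ have two properties.

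1. We have $a_Y\in V_Y$, and for each $j$ the components $\pi_ja_Y$ with $Y\ni j$ are linearly independent. Indeed, $\pi_ja_Y$ equals $\pm v_j(Y\triangle\{k\})$ plus earlier basis vectors, if pairs containing $k$ come first, then the other pairs, then larger sets.
2. We have $\rho a_j=z_j$. For every triple, including those containing $k$, substitution gives
$$(\rho\pi_i,\rho\pi_j,\rho\pi_l)\,a_{ijl}=(z_j-z_l,\ z_l-z_i,\ z_i-z_j).$$
For $|Y|\ge5$, all components of $a_Y$ lie in $\ker\rho$.

Reordering a triple changes the displayed pattern only by a sign. After rescaling, we may therefore assume that it holds with $i<j<l$.

Now let $a_Y',z_j'$ correspond to another request $k'$, and define $g\in GL_K(\mathbb F)$ by $gz_j=z_j'$. Apply Lemma 1 on $V_j$ to the maps $g\rho$ and $\rho$. It gives $\gamma_j$ with $\gamma_j\pi_ja_Y=\pi_ja_Y'$ and $\rho\gamma_j=g\rho$. Then $\bigoplus_j\gamma_j$ belongs to $\Gamma$ and maps $A^{(k)}$ onto $A^{(k')}$.

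### B. Construction-D: Any Number of Servers

This construction proves Theorem 3(i). It modifies the code of [4].

**Example.** Let $N=p=3$. In [4], message $j$ has symbols $W_{j,1},W_{j,2}$, with the convention $W_{j,0}=0$. One server returns only sums $\sum_jW_{j,f_j}$ with $\sum_jf_j\equiv0\pmod 3$. All of these vanish on the data $W_{j,f}=f$, so that server needs only $2K-1$ symbols.

In general, let $L=N-1$ and write $N=\sum_{i=0}^rn_ip^i$ in base $p$. Divide the servers into groups, with $n_i$ groups of size $p^i$. Label the members of each group of size $p^i$ by the elements of $\mathbb F_p^i$. Fix a linear map $\rho:V\to\mathbb F^r$ that is surjective on each $V_j$, and let $\tau_i$ select the first $i$ coordinates of $\mathbb F^r$.

**Storage.** A server with label $h\in\mathbb F_p^i$ stores $\{v:\tau_i\rho v\in\mathbb Fh\}$. It saves $i$ symbols if $h=0$ and $i-1$ symbols otherwise. In particular, one server saves $r$ symbols. The total number of symbols saved is
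$$\sum_in_i\big((i-1)p^i+1\big)\ \ge\ N(r-1)-\sum_{t=1}^r(N\bmod p^t)\ \ge\ N(r-3).$$
For $N=p=2$ the total is one symbol, so $\alpha=K-\frac12$. Over $\mathbb F_2$ this case is Construction-A.

**Retrieval.** Define a random vector $v_j\in V_j$ as follows.

- With probability $1/N$, it is zero.
- With probability $p^{-r}-1/N$, it is a uniform nonzero vector with $\rho v_j=0$. Such vectors exist when $p^r<N$, since then $r<N-1$.
- For each nonzero $\xi\in\mathbb F_p^r$, with probability $p^{-r}$ it is a uniform vector with $\rho v_j=\xi$.

Thus $\rho v_j$ is uniform on $\mathbb F_p^r$. The query to a server with label $h\in\mathbb F_p^i$ will be the span of $v=\sum_jv_j$, where the $v_j$ are independent as above and then conditioned on $\tau_i\rho v=h$. This distribution does not involve the request. It remains to couple the $N$ queries so that message $k$ is decodable.

The conditioning does not change the joint distribution of $(v_j)_{j\ne k}$. The user draws these vectors once, for all servers. Put $\eta=\rho\sum_{j\ne k}v_j$. Given them, a server with label $h\in\mathbb F_p^i$ must receive $v_k=0$ with probability $p^i/N$ if $h=\tau_i\eta$, and with probability zero otherwise.

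Each group has exactly one server of the first kind, so these probabilities sum to one. The user selects one server accordingly and gives it $v_k=0$. For each remaining server, the user draws the value $\rho v_k$ from its conditional distribution given $v_k\ne0$.

Within a group of size $p^r$, the values run through all of $\mathbb F_p^r$. Hence the $N-1$ drawn values span $\mathbb F^r$, and by Lemma 1 some basis of $V_k$ has these values. The user chooses such a basis uniformly and assigns its vectors to the remaining servers. By Lemma 1 again, each basis vector is uniform among the nonzero vectors with its value. All marginal distributions are therefore as prescribed.

Subtracting the selected server's answer from the others recovers message $k$. Every server returns one symbol, except that the selected server returns nothing when $v_j=0$ for all $j\ne k$. The expected total download is $N-N^{1-K}$ symbols, so $\beta=\beta_0$.

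### C. Space-Sharing for Two Servers

The point $(K-1,1)$ is achievable over every field. Suppose first that $|\mathbb F|\ge3$. Take $L=1$, and let $\phi_1,\phi_2$ be non-proportional functionals on $V$, each nonzero on every $V_j$. Put $S_n=\ker\phi_n$.

The user draws $v$ uniformly from $S_1\setminus S_2$, and takes the unique $v'\in S_2$ with $v'-v\in V_k$. The map $v\mapsto v'$ is a bijection onto $S_2\setminus S_1$. Hence the queries $\mathbb Fv$ and $\mathbb Fv'$ are private, and their sum contains $V_k$. Over $\mathbb F_2$, use this code over $\mathbb F_4$.

Space-sharing with the capacity-achieving codes above gives both upper bounds in Theorem 2. Space-sharing with the download-everything point $(\frac K2,\frac K2)$ meets the bound $\alpha+\beta\ge K$ of [10] for $1\le\beta\le\frac K2$.

## V. Lower Bounds

### A. The Structure of Efficient Answers

Put $d(J)=\frac1N\sum_n\mathbb E\dim\pi_JA_n$. By privacy, this does not depend on the request. For $k\in J$, define the *slack*
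$$e(J,k)=Nd(J)-L-d(J-k).$$
Under request $k$ we have $\dim\pi_J\Sigma=L+\dim\pi_{J-k}\Sigma$. Therefore
$$e(J,k)=\mathbb E\Big[\sum_n\dim\pi_JA_n-\dim\pi_J\Sigma\Big]+\frac1N\sum_n\mathbb E\big[\dim\pi_{J-k}\Sigma-\dim\pi_{J-k}A_n\big],\tag{1}$$
and both terms are nonnegative. This is the converse step of [3].

The same computation applies after each $V_j$ is mapped by an arbitrary linear map $\psi_j$. If $\tilde d(J)$ is the average expected dimension of the image of $A_n$ under $v\mapsto(\psi_j\pi_jv)_{j\in J}$, then
$$N\tilde d(J)\ge\operatorname{rank}\psi_k+\tilde d(J-k).\tag{2}$$

We have $d(\emptyset)=0$ and $d([K])=\beta L$. Iterating the definition of the slack along a maximal chain of sets through $J-k$ and $J$ gives
$$e(J,k)\le N^K(\beta-\beta_0)L.\tag{3}$$

The next lemma is a quantitative refinement of the equality conditions P1–P3 of [4].

**Lemma 2.** *Let $k\in X$, and consider request $k$. The space $\Sigma[X-k]$ contains*

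- *each $\pi_{-k}A_n[X]$, with expected codimension at most $Ne([K],k)$;*
- *the sum $\sum_mA_m[X-k]$, with expected codimension at most $e(X^c+k,k)$.*

*Proof.* Since $V_k\subseteq\Sigma$, we have $\Sigma[X-k]=(\pi_{-k}\Sigma)\cap V_{X-k}$. Also $\pi_{-k}A_n[X]=(\pi_{-k}A_n)\cap V_{X-k}$. The first claim now follows from the second term of (1), with $J=[K]$.

For the second claim, let $J=X^c+k$. Suppose $a_m\in A_m$ and $\sum_m\pi_Ja_m=0$. Then $\sum_ma_m$ lies in $\Sigma[X-k]$, and the tuple $(\pi_Ja_m)_m$ determines it modulo $\sum_mA_m[X-k]$. Every element of $\Sigma[X-k]$ arises in this way. The codimension is therefore at most the dimension of the kernel of $\bigoplus_m\pi_JA_m\to\pi_J\Sigma$, whose expectation is the first term of (1). ∎

**Lemma 3.** *For all $m$ and $k$, we have $\dim V/(S_m+V_k)\le KN^2e([K],k)$. Consequently,*
$$\dim S_m\ge(K-1)L+\dim S_m[k]-KN^2e([K],k).\tag{4}$$

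*Proof.* The space $S_m+V_k$ contains $\pi_{-k}A_m+V_k$. Under request $k$, (1) shows that the image of $\Sigma$ in the quotient has expected dimension at most $Ne([K],k)$. The same bound holds for each $A_n$, and by privacy it holds under every request. Under request $j$ the $N$ answers span $V_j$. Summing over $n$ and $j$ proves the claim. ∎

Given a tolerance $\Delta$, write $P\lesssim P'$ for random subspaces if
$$\mathbb E\dim\big((P+P')/P'\big)\le c\Delta,$$
where $c$ is a constant whose dependence is specified in each use. Write $P\approx P'$ if the relation holds in both directions. It is transitive and is preserved by linear maps and sums, with the constants adding. **If both sides depend on a single $A_n$, privacy makes the relation independent of the request.**

Whenever the two slacks in Lemma 2 are at most $\Delta$, we obtain, under request $k$,
$$\pi_{-k}A_n[X]\approx\sum_mA_m[X-k].\tag{5}$$

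### B. A Bound Valid in Every Characteristic

**Proposition 1.** *Every linear code satisfies $\alpha+c_{N,K}(\beta-\beta_0)\ge K-1+\frac1N$, where $c_{N,K}$ depends only on $N$ and $K$.*

*Proof.* Take $\Delta=N^K(\beta-\beta_0)L$, with constants depending on $N$ and $K$. By (3), relation (5) always holds.

Let $Z=\sum_mS_m[1]$. We claim that $\pi_1A_n[X]\lesssim Z$ for all $n$ and all $X\ni1$. This is clear for $X=\{1\}$. Otherwise choose $k\in X-1$, apply $\pi_1$ to (5), and use induction on $|X|$.

Taking $X=[K]$ and request 1 gives $V_1=\sum_n\pi_1A_n\lesssim Z$. Hence $\sum_m\dim S_m[1]\ge L-c\Delta$. Sum (4) over $m$, with $k=1$. ∎

### C. Two Servers in Odd Characteristic

Let $N=2$. Fix disjoint sets $X_0,I\subseteq[K]$, and write $\bar Y=X_0\cup Y$ for $Y\subseteq I$. Define
$$T_n(Y)=S_2+\pi_{X_0}A_n[\bar Y]+\sum_{j\in Y}\pi_jA_n[\bar Y],\qquad T_n^-(Y)=S_2+\sum_{j\in Y}T_n(Y-j).$$
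Both spaces depend only on $A_n$. The next lemma says that, modulo $S_2$, sums involving many messages contribute nothing beyond the shorter ones.

**Lemma 4.** *Let $p$ be odd, and suppose (5) holds for $X=\bar Y$ whenever $k\in Y\subseteq I$. Then $T_1(Y)\lesssim T_1^-(Y)$ for all $Y\subseteq I$ with $|Y|\ge3$. If $X_0=\emptyset$, this also holds for $|Y|=2$. The constants depend only on $|I|$ and the constant in (5).*

*Proof.* We first show that, for $Y'\subseteq Y$,
$$\pi_{\bar Y'}A_n[\bar Y]\lesssim T_n^-(Y)\tag{6}$$
when $n=2$ and $|Y\setminus Y'|$ is even, or $n=1$ and $|Y\setminus Y'|$ is odd.

We use induction on $|Y\setminus Y'|$. If it is zero, (6) follows from $A_2\subseteq S_2$. Otherwise take $k\in Y\setminus Y'$, work under request $k$, and let $n'$ be the other server. By (5) and the induction hypothesis,
$$\pi_{\bar Y'}A_n[\bar Y]\lesssim\pi_{\bar Y'}A_n[\bar Y-k]+\pi_{\bar Y'}A_{n'}[\bar Y-k]\lesssim T_n(Y-k)+T_{n'}^-(Y-k).$$
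For $j\in Y-k$, (5) also gives $A_{n'}[\bar Y-j-k]\lesssim\pi_{-k}A_n[\bar Y-j]$. Hence $T_{n'}(Y-j-k)\lesssim T_n(Y-j)$. Summing over $j$ yields $T_{n'}^-(Y-k)\lesssim T_n^-(Y)$, which proves (6).

Call a linear map on $A_1[\bar Y]$ *negligible* if its image is $\lesssim T_1^-(Y)$. Linear combinations of boundedly many negligible maps are negligible. By (6), the maps $1-\pi_i$ and $1-\pi_i-\pi_j-\pi_l$ are negligible for distinct $i,j,l\in Y$. Now
$$(1-\pi_i)+(1-\pi_j)+(1-\pi_l)-(1-\pi_i-\pi_j-\pi_l)=2.$$
Since $p$ is odd, the identity map is negligible. So is every $\pi_i$ with $i\in Y$, and hence so is $\pi_{X_0}$. This proves the claim for $|Y|\ge3$.

If $X_0=\emptyset$ and $Y=\{i,j\}$, then $\pi_i=1-\pi_j$ and $\pi_j=1-\pi_i$ are already negligible. ∎

*Proof of Theorem 1.* Constructions C and D give achievability. Proposition 1 gives the converse for $p=2$.

Let $p$ be odd. Apply Lemma 4 repeatedly with $X_0=\emptyset$, $I=[K]$ and $\Delta=2^K(\beta-\beta_0)L$. We obtain
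$$A_1\subseteq T_1([K])\lesssim S_2+\sum_jA_1[j].$$
By privacy, every possible value of $A_1$ occurs under every request. Correctness then gives $A_1+S_2=V$. Thus
$$KL-\dim S_2\le\sum_j\mathbb E\dim A_1[j]+c\Delta,$$
and the same holds with the servers interchanged.

Nonnegativity of the slacks gives $d([K]-j)\ge(1-2^{1-K})L$. Therefore
$$\tfrac12\sum_n\mathbb E\dim A_n[j]=d([K])-d([K]-j)\le(2^{-K}+\beta-\beta_0)L.$$
Averaging the two storage inequalities completes the proof. ∎

The lower bounds of Theorems 2 and 3 are proved in Appendices A and B.

## VI. Conclusion

The characteristic has no effect on PIR capacity, but it changes the storage that linear codes need to reach it. For two servers we found this storage exactly over every finite field. Three questions remain open here: whether the characteristic-two bound in Theorem 2 is asymptotically tight for $0<x<1$, what happens in Theorem 3(ii) for long messages when $N\ge3$, and how much nonlinear codes can save for $K\ge3$.

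## Appendix A. Proof of the Lower Bound in Theorem 2

Let $p$ be odd and $\beta\le1-x2^{-K}$. Space-share over all permutations of messages and servers, as in [4]. This preserves linearity and both costs. We may then assume that $\mathbb E\dim\pi_JA_n$ depends only on $|J|$, and that $\dim S_n$ and $\dim S_n[j]$ do not depend on $n$ or $j$.

**Step 1: find consecutive small slacks.** Put $\lambda=2^{-K}L$. For $|J|=K-i$, put
$$f_i=L-d(J),\qquad e_i=e(J,k)=f_{i+1}-2f_i.$$
The sequence $2^{-i}f_i$ is nondecreasing, starts at $f_0\ge x\lambda$, and ends at $\lambda$. Hence
$$x2^i\lambda\le f_i\le2^i\lambda,\qquad e_0\le2\lambda,\qquad\sum_i2^{-i-1}e_i\le\lambda.$$

Fix $w\ge3$ and let $K$ be large. The range $K/2\le i<K$ contains $\lfloor K/(2w)\rfloor$ disjoint intervals of $w$ integers. One of them, say $t\le i<t+w$, contributes at most $\lambda/\lfloor K/(2w)\rfloor$ to the last sum.

Put $\Lambda=2^t\lambda$. Then $e_0$ and $e_t,\dots,e_{t+w-1}$ are all $O_w(\Lambda/K)$. Choose disjoint sets with $|X_0|=t$ and $|I|=w$. By Lemma 2, the hypothesis of Lemma 4 holds with $\Delta=O_w(\Lambda/K)$.

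**Step 2: apply Lemma 4.** Let $\rho:V\to V/S_2$ be the quotient map. Repeated use of Lemma 4 gives $T_1(I)\lesssim\sum_{|Y|=2}T_1(Y)$. For $|Y|=2$,
$$\mathbb E\dim\rho T_1(Y)\le3\,\mathbb E\dim A_1[\bar Y]=3(f_{t+2}-f_0)\le12\Lambda.$$
Thus $\mathbb E\dim\rho T_1(I)\le6w^2\Lambda+O_w(\Lambda/K)$.

For $j\in I$, applying (5) under a request in $I-j$ gives $\pi_jA_2[\bar I]\lesssim\pi_jA_1[\bar I]$. So for large $K$,
$$\mathbb E\dim\rho\pi_jA_n[\bar I]\le7w^2\Lambda\qquad(j\in I,\ n=1,2).\tag{7}$$

**Step 3: extend to the whole code.** For $J\subseteq[K]\setminus I$, let $g(J)$ be the average expected dimension of the image of $A_n$ under
$$v\mapsto\big(\pi_Jv,\ (\rho\pi_jv)_{j\in I}\big).$$
Take $J_0=[K]\setminus\bar I$. The kernel of $\pi_{J_0}$ on $A_n$ is $A_n[\bar I]$, so (7) gives
$$L-g(J_0)\ge f_{t+w}-7w^3\Lambda\ge(x2^w-7w^3)\Lambda.$$

By (2), $L-g(J-k)\ge2(L-g(J))$ for $k\in J$. Removing the $K-t-w$ elements of $J_0$ yields
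$$L-g(\emptyset)\ge(x-7w^32^{-w})L.$$

Now apply (2) to the $w$ elements of $I$. On each corresponding $V_j$ the map $\rho$ has rank $u=L-\dim S_2[j]$, so $g(\emptyset)\ge(1-2^{-w})u$. Combining the last two bounds gives
$$\dim S_2[j]\ge(x-8w^32^{-w})L.$$
By (4),
$$\alpha\ge K-1+x-8w^32^{-w}-8K2^{-K}.$$
The required size of $K$ depends only on $w$. Letting $K\to\infty$ and then $w\to\infty$ proves the claim. ∎

## Appendix B. Proof of Theorem 3(ii)

It suffices to bound $\dim S_N$. Put $\ell=L/(N-1)$ and $\delta=(N+1)^{-3}$, and let $\rho:V\to V/S_N$ be the quotient map.

All slacks vanish by (3). Under request $k$, (1) and Lemma 2 then show that the $A_n$ are linearly independent subspaces, that they have a common projection $C=\pi_{-k}A_n$, and that
$$\pi_{-k}A_n[X]=\bigoplus_mA_m[X-k]\qquad(k\in X).\tag{8}$$
Also $N\dim C\le\dim\Sigma=L+\dim C$. Hence $\dim C\le\ell$ and $\dim A_n\le2L$.

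**Step 1: every answer has an adapted basis.** Call a basis of a subspace $A$ *adapted* if every $A[X]$ is spanned by part of it. Let $A$ be a possible value of $A_n$. For each $k$, it occurs in some tuple for request $k$.

Define $P_k:A\to A$ as $\pi_{-k}$ followed by the projection of $C=\bigoplus_mA_m[-k]$ onto $A[-k]$. This is a projection of $A$ onto $A[-k]$. By (8), it preserves every $A[-j]$.

We claim that any subspaces $U_1,\dots,U_K$, each the image of a projection $P_j$ preserving all the $U_i$, are coordinate subspaces in a common basis. Indeed, the decomposition $\operatorname{im}P_K\oplus\ker P_K$ splits every $U_i$. Let $\Pi$ be $P_K$ or $1-P_K$. On $\operatorname{im}\Pi$, the maps $\Pi P_j$ with $j<K$ satisfy the same hypothesis for the subspaces $U_j\cap\operatorname{im}\Pi$. Induction on $K$ proves the claim.

Since $A[X]=\bigcap_{j\notin X}A[-j]$, this gives an adapted basis of $A$.

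**Step 2: count supports.** The *support* of a vector $a$ is $\{j:\pi_ja\ne0\}$. By Möbius inversion, the numbers $\dim A[X]$ determine the multiset of supports in an adapted basis. With zero slacks,
$$\sum_n\mathbb E\dim A_n[X]=N\ell N^{-K}(N^{|X|}-1).$$
So the expected number of basis vectors with support $X\ne\emptyset$, summed over the servers, is $N\ell(N-1)^{|X|}N^{-K}$. These are binomial weights. By Chebyshev's inequality, except with probability $O_N(L/K)$, every basis support omits at least $(1/N-\delta)K$ indices.

Call $A[X]$ a *cell* of $A$ if $X$ is a basis support. There are at most $2L$ cells, and they span $A$. Call $k$ *bad* for $A$ if $X\setminus X'=\{k\}$, where $X$ is a basis support and $X'$ is a basis support or is empty. At most $6L^2$ indices are bad.

If $k$ is not bad, then $\pi_{-k}$ is injective on $A$. It maps an adapted basis to an adapted basis of $\pi_{-k}A$, and it preserves inclusions and non-inclusions among supports. It therefore maps the cells of $A$ bijectively onto those of $\pi_{-k}A$.

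Now choose the request $k$ uniformly. By privacy it is independent of each individual $A_n$. Let $G$ be the event that $k$ is bad for none of the $A_n$. Then $\Pr(G^c)\le6NL^2/K$. On $G$, we identify the cells of all $N$ answers through $C$.

**Step 3: approximate translation invariance.** For a cell $D$ of $A_n$, define elements of $\operatorname{Hom}(D,V/S_N)$ by
$$y_j^n=\rho\pi_j|_D,\qquad s^n=\sum_jy_j^n.$$
Let $\nu^n$ be the empirical distribution of $y_1^n,\dots,y_K^n$. We have $s^N=0$. On $G$, the maps $y_j^n$ with $j\ne k$ do not depend on $n$. Thus, on $G$,
$$y_k^n-s^n=y_k^N,\qquad\|\nu^n-\nu^N\|_\infty\le1/K.\tag{9}$$

Summing over the cells of $A_n$, put
$$\Phi_n=\sum_D\sum_y\nu^n(y)^2,\qquad\Psi_n=\sum_D\sum_y\nu^n(y)\,\nu^n(y-s^n).$$
Since $k$ is uniform and independent of each individual answer,
$$\mathbb E\Psi_n=\mathbb E\sum_D\nu^n(y_k^n-s^n),\qquad\mathbb E\Phi_N=\mathbb E\sum_D\nu^N(y_k^N).$$
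On $G$, (9) shows that the two sums on the right differ by at most $2L/K$, and that $|\Phi_n-\Phi_N|\le4L/K$. Off $G$, all these quantities are at most $2L$. Consequently,
$$\mathbb E\sum_D\|\nu^n-\nu^n(\cdot-s^n)\|_2^2=2\,\mathbb E(\Phi_n-\Psi_n)=O_N(L^3/K).$$

Take $C_N$ large and $K\ge C_NL^3$. By Markov's inequality, Step 2 and (9), there is an outcome in $G$ such that, for every cell, every $n$ and every $y$,
$$\nu^N(0)\ge\tfrac1N-\delta,\qquad|\nu^N(y+s^n)-\nu^N(y)|\le\delta.\tag{10}$$

**Step 4: the translations generate a small group.** Fix this outcome and a cell. Suppose the additive group generated by $s^1,\dots,s^N$ has more than $N$ elements. The set of sums of at most $t$ generators grows strictly with $t$ until it fills this finite group. So $N+1$ distinct elements are sums of at most $N$ generators.

By (10), each of these elements has $\nu^N$-mass at least
$$\tfrac1N-(N+1)\delta>\tfrac1{N+1},$$
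which is impossible. The group therefore has at most $N$ elements, and hence dimension at most $r$ over $\mathbb F_p$.

It follows that, for every vector $v$ in a cell of $C$, the vectors $s^1(v),\dots,s^N(v)$ span a space of dimension at most $r$. As $v$ runs over an adapted basis of $C$, these vectors span $\rho\Sigma$. Hence $\dim\rho\Sigma\le r\ell$.

Finally, Lemma 3 gives $\rho\Sigma\supseteq\rho V_k=V/S_N$. Thus $\dim S_N\ge KL-rL/(N-1)$. ∎
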